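\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bfbeta}{\boldsymbol{\beta}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of posterior consistency of P\'olya trees\\
for deconvolution under the linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the coefficients of a Gaussian linear model are drawn independently from an unknown density $g_0$, which is assigned a truncated P\'olya tree prior. \citet{shenoy2026} proved that the posterior contracts to $g_0$ in sup-norm when the smallest eigenvalue of $X^\top X$ is large enough. Their proof rests on a Haar wavelet analysis of all levels of the tree. We give a short, self-contained proof that estimates only the terminal cells. The point is that the conditional moments of the mass of a terminal cell are bounded by telescoping products, from which the counts of all intermediate cells cancel. The proof gives the original rate at the original depth, and it does not need $g_0$ to be bounded away from zero. With another choice of depth, it also weakens the eigenvalue condition for consistency by a factor $n^{3/2}$, where $n$ is the number of coefficients.
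\end{abstract}

\section{Introduction}
\label{sec:intro}

Empirical Bayes methods treat the entries of a parameter vector $\bfbeta_0=(\beta_{01},\dots,\beta_{0n})$ as a sample,
\begin{equation}
\label{eq:iid}
\beta_{0j}\overset{iid}{\sim}G_0,\qquad j=1,\dots,n,
\end{equation}
from a distribution that has to be learned from the data. Since this sample is seen only through noise, learning $G_0$ is a problem of \emph{deconvolution}. When each parameter has its own independent measurement, the standard tools are nonparametric maximum likelihood \citep{kiefer1956} and nonparametric Bayes, the latter with a Dirichlet process \citep{antoniak1974} or a P\'olya tree \citep{lavine1994} as the prior.

This article concerns the linear model
\begin{equation}
\label{eq:linear}
\bY\mid\bfbeta_0\sim\calN(X\bfbeta_0,\sigma^2I_m),
\end{equation}
in which the design couples the parameters. For this model, \citet{kim2024} and \citet{mukherjee2023} study variational estimates of $G_0$, \citet{fan2023} approximate the maximum likelihood estimate by a gradient flow, and \citet{fan2026} develop a method of moments. \citet{weinstein2025} take the nonparametric Bayes route, with a truncated P\'olya tree prior. The frequentist justification of that procedure is due to \citet{shenoy2026}, whose main theorem gives a sup-norm rate at which the posterior contracts to the density $g_0$ of $G_0$.

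Sup-norm rates had earlier been obtained for directly observed samples, by \citet{gine2011} and \citet{castillo2014} for Dirichlet histograms among other priors, and by \citet{castillo2017} for P\'olya trees. The proof of Shenoy and Weinstein, which is the only proof of their theorem that we know of, begins by adapting the last of these analyses. The bin counts are controlled at every level of the tree, and each posterior split proportion is compared with the true one. These comparisons are turned into bounds on Haar coefficients, first for the posterior mean and then for a posterior draw, and the bounds are summed over levels. This part takes five lemmas, two of them quoted from \citet{castillo2017}. It must then be shown that the count conditions at all levels survive when $\bfbeta_0$ is replaced by a posterior draw.

We show that the multilevel analysis can be dropped. Given the coefficients, the mass of a terminal cell is a product of independent Beta variables. Instead of estimating the factors one at a time, we take a high positive and a high negative moment of the whole product. Both are bounded by telescoping products, so the mass is close to the empirical frequency of the cell \emph{whatever the other counts are} (Proposition~\ref{prop:cell}). This two-line computation replaces the wavelet expansion, the analysis of the posterior mean, the comparison of split proportions and the Beta tail inequality. The rest of the proof then takes place at one level and with one error scale, and each of its tail bounds is an application of Markov's inequality.

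Several ingredients are not new. The cancellation is an inequality version of the classical fact that a product of independent $\mathrm{Beta}(u,v)$ and $\mathrm{Beta}(u+v,w)$ variables is $\mathrm{Beta}(u,v+w)$, familiar from the tree description of the Dirichlet process \citep{ferguson1974}. From \citet{shenoy2026} we keep three ideas: conditioning on the latent coefficients, locating them by a change of measure and a comparison with least squares, and bounding the number that can cross a cell boundary. For changes of measure of this kind in general, see \citet{kleijn2016}. We prove what we need of these ideas in full, using a crude prior-mass bound in place of the exact formula for the marginal prior of the coefficients.

Sections~\ref{sec:model} and~\ref{sec:pt} fix the true model and the Bayesian procedure. Section~\ref{sec:results} states the theorem of Shenoy and Weinstein, the finite-sample bound from which we derive it, and a corollary for weaker designs. Section~\ref{sec:sketch} outlines the argument, and the appendices give the complete proofs.

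\section{Data-generating model and problem setup}
\label{sec:model}

The pair $(\bfbeta_0,\bY)$ follows \eqref{eq:iid} and \eqref{eq:linear}. We write $\PP_{g_0}$ for its law and $\EE_{g_0}$ for the corresponding expectation. The matrix $X\in\RR^{m\times n}$ is nonrandom and has rank $n$. The variance $\sigma^2>0$ is known and may vary with $(m,n)$. The distribution $G_0$ has a density $g_0$ that vanishes outside a known interval $[a,b]$ and satisfies
\begin{equation}
\label{eq:holder}
g_0(x)\le M_0,\qquad |g_0(x)-g_0(y)|\le L_0|x-y|^\alpha,\qquad x,y\in[a,b],
\end{equation}
for some $\alpha\in(0,1]$ and finite $M_0,L_0$. \citet{shenoy2026} also assume a positive lower bound on $g_0$, which we will not use. We abbreviate
\[
B:=b-a,\qquad M:=BM_0,\qquad \lambda:=\lambda_{\min}(X^\top X)>0 .
\]
Since $g_0$ integrates to one, $M\ge1$.

\section{A hierarchical Bayes approach}
\label{sec:pt}

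The procedure is that of \citet{weinstein2025}, in the form analyzed by \citet{shenoy2026}.

\subsection{The truncated P\'olya tree prior}

Fix an integer $L\ge1$ and put $K:=2^L$. Bisecting $[a,b]$ repeatedly, $L$ times over, produces a binary tree of cells, each closed on the left and open on the right unless it ends at $b$. The $K$ cells of length $B/K$ are called \emph{terminal}. Each of the $K-1$ other cells $J$ carries an independent uniform variable $V_J$ on $[0,1]$. It passes a fraction $V_J$ of its mass to its left half and the remainder to its right half. Starting from $G([a,b])=1$, this defines the mass $G(I)$ of each terminal cell $I$. The prior $\Pi_L$ is the law of the histogram density
\[
g(x)=\frac KB\,G(I),\qquad x\in I,\quad I\text{ terminal}.
\]

\subsection{Working model and posterior distribution}

Posteriors are computed under the \emph{working model}
\[
g\sim\Pi_L,\qquad \beta_1,\dots,\beta_n\mid g\overset{iid}{\sim}g,\qquad
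\bY\mid\bfbeta,g\sim\calN(X\bfbeta,\sigma^2I_m),
\]
whose law we denote by $\PP_L$. For a vector $\bu$ and a set $J$, let $N_{\bu}(J):=\#\{j:u_j\in J\}$. If a cell $J$ has left and right halves $J'$ and $J''$, then $V_J$ enters $\prod_jg(\beta_j)$ only through the factor $V_J^{N_{\bfbeta}(J')}(1-V_J)^{N_{\bfbeta}(J'')}$. This gives the usual conjugacy: under the conditional law $\Pi_L(\cdot\mid\bfbeta)$ of $g$, the splits are independent and
\begin{equation}
\label{eq:conjugacy}
V_J\sim\mathrm{Beta}\big(N_{\bfbeta}(J')+1,\ N_{\bfbeta}(J'')+1\big).
\end{equation}

It is convenient to place the truth and a posterior draw on one probability space. First draw $(\bfbeta_0,\bY)$ from $\PP_{g_0}$. Next draw $\bfbeta$ from its conditional law given $\bY$ in the working model. Finally draw $g$ from $\Pi_L(\cdot\mid\bfbeta)$. Call the joint law $\PP$. In the working model $g$ depends on $\bY$ only through $\bfbeta$, so the last two draws produce a sample from the posterior $\Pi_L(\cdot\mid\bY)$. Hence, for any measurable set $T$ of densities,
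\begin{equation}
\label{eq:joint}
\EE_{g_0}\big[\Pi_L(T\mid\bY)\big]=\PP(g\in T).
\end{equation}

\section{Main results}
\label{sec:results}

\subsection{Posterior concentration given the coefficients}

The next statement takes the place of the direct-observation theorem in the original proof. It holds for every coefficient vector and makes no reference to $g_0$.

\begin{proposition}[Mass of a terminal cell]
\label{prop:cell}
Let $\bfbeta\in[a,b]^n$, let $I$ be a terminal cell, and put $N=N_{\bfbeta}(I)$. For every integer $r\ge1$ and every $t>0$,
\[
\Pi_L\Big(e^{-t}(N-L-r)\le nG(I)\le e^{t}(N+r)\;\Big|\;\bfbeta\Big)\ge1-2e^{-rt}.
\]
\end{proposition}

\subsection{Posterior contraction from noisy linear observations}

Given constants $c_{\mathrm{Cast}},c_{\mathrm{noise}}>0$, the two depth limits of \citet{shenoy2026} are
\[
L_{\mathrm{Cast}}:=\left\lfloor\log_2\!\left(c_{\mathrm{Cast}}\Big(\frac n{\log n}\Big)^{\frac1{2\alpha+1}}\right)\right\rfloor,
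\qquad
L_{\mathrm{noise}}:=\max\left\{\ell\in\mathbb N:\frac{2^{3\ell/2}}{\ell^{3/2}}\le\frac{c_{\mathrm{noise}}\,\lambda}{\sigma^2n^{3/2}}\right\},
\]
and their rate is
\[
\varepsilon_n(L):=B^\alpha2^{-\alpha L}+B^{-1}\sqrt{\frac{L2^L}{n}}.
\]
They take the two constants sufficiently small. Here any positive values will do.

\begin{theorem}[Posterior contraction; {\citealp[Theorem~4.2]{shenoy2026}}]
\label{thm:main}
In the setting of Section~\ref{sec:model}, take $L=\min\{L_{\mathrm{Cast}},L_{\mathrm{noise}}\}$. If $L\to\infty$ as $m,n\to\infty$, then $\varepsilon_n(L)\to0$ and, for some constant $C_0>0$,
\[
\EE_{g_0}\Big[\Pi_L\big(\|g-g_0\|_\infty>C_0\,\varepsilon_n(L)\mid\bY\big)\Big]\longrightarrow0 .
\]
\end{theorem}

We obtain this by substituting the prescribed depth into the following bound.

\begin{theorem}[Finite-sample bound]
\label{thm:finite}
In the setting of Section~\ref{sec:model}, let $L\ge1$ be any depth for which
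\begin{equation}
\label{eq:eta}
\eta:=\sqrt{\frac{L2^L}{n}}+2^L\Big(\frac{\sigma^2}{B^2\lambda}\Big)^{1/3}\le1 .
\end{equation}
Then, with a constant $C$ that depends only on $M$,
\[
\EE_{g_0}\Big[\Pi_L\big(\|g-g_0\|_\infty>L_0B^\alpha2^{-\alpha L}+CB^{-1}\eta\mid\bY\big)\Big]\le5\,(2/e)^L .
\]
\end{theorem}

\subsection{Weaker designs}

The hypothesis $L\to\infty$ of Theorem~\ref{thm:main} forces $\lambda/(\sigma^2n^{3/2})\to\infty$. The effect of $L_{\mathrm{noise}}$ is to keep the second term of \eqref{eq:eta} within a constant multiple of the first. If we balance that term against the bias instead, $\lambda/\sigma^2\to\infty$ is enough.

\begin{corollary}
\label{cor:weak}
In the setting of Section~\ref{sec:model}, suppose that $\lambda/\sigma^2\to\infty$ as $m,n\to\infty$, and take
\[
L=\min\left\{L_{\mathrm{Cast}},\left\lfloor\frac{\log_2(\lambda/\sigma^2)}{3\alpha+3}\right\rfloor\right\},
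\qquad
\zeta_n:=\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+1}}+\Big(\frac{\sigma^2}{\lambda}\Big)^{\frac{\alpha}{3\alpha+3}} .
\]
Then $\EE_{g_0}[\Pi_L(\|g-g_0\|_\infty>C_0\zeta_n\mid\bY)]\to0$ for some constant $C_0>0$.
\end{corollary}

\begin{remark}
If $\sigma^2$ is fixed and $\lambda$ is of order $m$, Theorem~\ref{thm:main} needs $m/n^{3/2}\to\infty$, whereas Corollary~\ref{cor:weak} allows $m$ proportional to $n$. Neither result covers $X=I_n$ with fixed $\sigma^2$, and we do not claim that the second term of $\zeta_n$ is optimal.
\end{remark}

\section{Proof sketch of Theorem~\ref{thm:main}}
\label{sec:sketch}

Put $\delta=\eta/K$. As $g$ is a histogram, it is enough to show that $G(I)=G_0(I)+O(\delta)$ for all terminal cells $I$. Let $I^+$ and $I^-$ be the cell widened and narrowed by $B\delta$ at each end. The proof is the chain
\[
G_0(I)\;\approx\;\frac{N_{\bfbeta_0}(I^\pm)}{n}\;\approx\;\frac{N_{\bfbeta}(I)}{n}\;\approx\;G(I),
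\]
in which each link costs $O(\delta)$.

\medskip
\textbf{Step 1. Counts of the true coefficients.}\enspace
The counts $N_{\bfbeta_0}(I^\pm)$ are binomial. The first term of \eqref{eq:eta} makes $n\delta$ large enough to cover their fluctuations in all $K$ cells at once.

\medskip
\textbf{Step 2. Counts of the posterior coefficients.}\enspace
In the working model, $\bfbeta$ differs from the least squares estimate by a Gaussian error. The true density of $\bY$ is at most $(4M)^n$ times its working density, and a $\chi^2_n$ tail absorbs this factor. Thus $\|\bfbeta-\bfbeta_0\|_2^2=O(n\sigma^2/\lambda)$. By the second term of \eqref{eq:eta}, only $O(n\delta)$ coordinates can then move by $B\delta$ or more.

\medskip
\textbf{Step 3. From counts to masses.}\enspace
Proposition~\ref{prop:cell}, with $r=\lceil n\delta\rceil$ and $t=\eta$, supplies the last link.

\medskip
\textbf{Step 4. Conclusion.}\enspace
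Multiplying by $K/B$ and adding the oscillation of $g_0$ over a cell gives Theorem~\ref{thm:finite}. At the depth used in Theorem~\ref{thm:main}, $\eta$ is of order $\sqrt{L2^L/n}$.

\appendix

\section{Proof of Proposition~\ref{prop:cell}}
\label{app:cell}

Let $n=N_0\ge N_1\ge\dots\ge N_L=N$ be the counts of $\bfbeta$ in the cells on the path from $[a,b]$ down to $I$. By \eqref{eq:conjugacy}, given $\bfbeta$ the mass $G(I)$ is a product of independent variables with laws $\mathrm{Beta}(N_i+1,\,N_{i-1}-N_i+1)$, $i=1,\dots,L$. Recall that the moment of order $q>-u$ of $\mathrm{Beta}(u,v)$ is $\Gamma(u+q)\Gamma(u+v)/\{\Gamma(u)\Gamma(u+v+q)\}$. Taking $q=r$,
\[
\EE\big[G(I)^r\mid\bfbeta\big]
=\prod_{s=1}^{r}\prod_{i=1}^L\frac{N_i+s}{N_{i-1}+1+s}
\le\prod_{s=1}^{r}\prod_{i=1}^L\frac{N_i+s}{N_{i-1}+s}
=\prod_{s=1}^{r}\frac{N+s}{n+s}.
\]
This is at most $\{(N+r)/n\}^r$. By Markov's inequality, the upper bound on $nG(I)$ fails with probability at most $e^{-rt}$.

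The lower bound is trivial unless $N>L+r$. In that case we may take $q=-r$, and
\[
\EE\big[G(I)^{-r}\mid\bfbeta\big]
=\prod_{s=0}^{r-1}\prod_{i=1}^L\frac{N_{i-1}+1-s}{N_i-s}
\le\prod_{s=0}^{r-1}\prod_{i=1}^L\frac{N_{i-1}-(i-1)-s}{N_i-i-s}
=\prod_{s=0}^{r-1}\frac{n-s}{N-L-s}.
\]
Here we subtracted $i$ from the numerator and the denominator of the $i$th fraction. Doing so increases the fraction, because it exceeds one and its denominator stays positive. The last product is at most $\{n/(N-L-r)\}^r$. By Markov's inequality, the lower bound also fails with probability at most $e^{-rt}$.
\qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:finite}}
\label{app:main}

We first prove Theorem~\ref{thm:finite}, working under the law $\PP$ of \eqref{eq:joint}. Put $\delta:=\eta/K$ and $r:=\lceil n\delta\rceil$. By \eqref{eq:eta}, $LK/n\le\eta^2\le1$, so that $n\delta\ge n\delta\eta\ge L\ge1$. From this and the second term of \eqref{eq:eta},
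\begin{equation}
\label{eq:scales}
LK\le n,\qquad L\le n\delta,\qquad r\le2n\delta,\qquad r\eta\ge L,\qquad \sigma^2/\lambda\le B^2\delta^3 .
\end{equation}
For a terminal cell $I$ with endpoints $x<y$, write
\[
p_I:=G_0(I),\qquad I^+:=[x-B\delta,\,y+B\delta],\qquad I^-:=[x+B\delta,\,y-B\delta],
\]
where $I^-$ may be empty. Since $g_0\le M/B$,
\begin{equation}
\label{eq:p}
\eta\,p_I\le M\delta,\qquad |G_0(I^\pm)-p_I|\le2M\delta .
\end{equation}

\subsection{Counts of the true coefficients}

A binomial variable $S$ with mean $\mu$ satisfies $\EE e^{\theta S}\le\exp\{\mu(e^\theta-1)\}\le\exp\{\mu(\theta+\theta^2)\}$ for $|\theta|\le1$. Markov's inequality with $\theta=\pm\eta$ shows that each of the events
\[
S>(1+\eta)\mu+r,\qquad S<(1-\eta)\mu-r
\]
has probability at most $e^{-r\eta}\le e^{-L}$. Apply the first bound to $N_{\bfbeta_0}(I^+)$ and the second to $N_{\bfbeta_0}(I^-)$. In both cases \eqref{eq:p} gives $|\mu-np_I|\le2Mn\delta$ and $\eta\mu\le3Mn\delta$, and \eqref{eq:scales} gives $r\le2Mn\delta$. So, outside an event of probability at most $2Ke^{-L}$, every terminal cell satisfies
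\begin{equation}
\label{eq:true-counts}
N_{\bfbeta_0}(I^+)\le np_I+7Mn\delta,\qquad N_{\bfbeta_0}(I^-)\ge np_I-7Mn\delta .
\end{equation}

\subsection{Counts of the posterior coefficients}

Let $A=16\log(12M)$. By Proposition~\ref{prop:beta} below and \eqref{eq:scales}, we have $\|\bfbeta-\bfbeta_0\|_2^2\le AnB^2\delta^3$ outside an event of probability at most $2^{1-n}$. In that case at most $An\delta$ indices $j$ have $|\beta_j-\beta_{0j}|\ge B\delta$. For every other index, $\beta_{0j}\in I^-$ implies $\beta_j\in I$, and $\beta_j\in I$ implies $\beta_{0j}\in I^+$. Hence every terminal cell satisfies
\begin{equation}
\label{eq:post-counts}
N_{\bfbeta_0}(I^-)-An\delta\le N_{\bfbeta}(I)\le N_{\bfbeta_0}(I^+)+An\delta .
\end{equation}

\subsection{From counts to masses}

Apply Proposition~\ref{prop:cell} conditionally on $\bfbeta$, with $t=\eta$. By \eqref{eq:scales}, $r\eta\ge L$ and $L+r\le3n\delta$. So, outside an event of probability at most $2Ke^{-L}$, every terminal cell satisfies
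\begin{equation}
\label{eq:masses}
e^{-\eta}\big(N_{\bfbeta}(I)-3n\delta\big)\le nG(I)\le e^{\eta}\big(N_{\bfbeta}(I)+3n\delta\big).
\end{equation}

\subsection{Conclusion}

As $n\ge LK\ge L+1$, the three exceptional events have total probability at most $4Ke^{-L}+2^{-L}\le5(2/e)^L$. Outside them, \eqref{eq:true-counts}--\eqref{eq:masses} give
\[
e^{-\eta}(p_I-D\delta)\le G(I)\le e^{\eta}(p_I+D\delta),\qquad D:=7M+A+3 .
\]
Since $\eta\le1$, we have $|e^{\pm\eta}-1|\le2\eta$ and $e^{\pm\eta}\le3$. Therefore, by \eqref{eq:p},
\[
|G(I)-p_I|\le2\eta\,p_I+3D\delta\le C\delta,\qquad C:=2M+3D .
\]
The number $Kp_I/B$ is the average of $g_0$ over $I$. Thus \eqref{eq:holder} yields, for every terminal cell $I$ and every $x\in I$,
\[
|g(x)-g_0(x)|\le\frac KB\,|G(I)-p_I|+\Big|\frac KB\,p_I-g_0(x)\Big|\le\frac{C\eta}{B}+L_0\Big(\frac BK\Big)^{\alpha}.
\]
In view of \eqref{eq:joint}, this proves Theorem~\ref{thm:finite}.
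\qed

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sequence $2^\ell/\ell$, $\ell\ge1$, is nondecreasing. Hence $1\le L\le L_{\mathrm{noise}}$ implies $\sigma^2/\lambda\le c_{\mathrm{noise}}\{L/(n2^L)\}^{3/2}$, and so
\[
\eta\le\Big(1+(c_{\mathrm{noise}}/B^2)^{1/3}\Big)\sqrt{\frac{L2^L}{n}} .
\]
Also, $L\le L_{\mathrm{Cast}}$ implies
\begin{equation}
\label{eq:cast}
\sqrt{\frac{L2^L}{n}}=O\Big((\log n/n)^{\frac{\alpha}{2\alpha+1}}\Big).
\end{equation}
Thus $\eta\to0$ and, because $L\to\infty$, $\varepsilon_n(L)\to0$. Theorem~\ref{thm:finite} therefore applies for all large $m,n$. Its radius is at most $C_0\varepsilon_n(L)$ with $C_0:=L_0+C\{1+(c_{\mathrm{noise}}/B^2)^{1/3}\}$, and its bound $5(2/e)^L$ tends to zero.
\end{proof}

\section{Posterior contraction of \texorpdfstring{$\bfbeta$}{beta}}
\label{app:beta}

The bound used in Appendix~\ref{app:main} is a version of Proposition~C.1 of \citet{shenoy2026}. The proof below shortens their change-of-measure argument and uses nothing from the preceding appendices.

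\begin{proposition}
\label{prop:beta}
If $L\ge1$ and $LK\le n$, then, with $A=16\log(12M)$,
\[
\PP\big(\|\bfbeta-\bfbeta_0\|_2^2>An\sigma^2/\lambda\big)\le2^{1-n}.
\]
\end{proposition}

\begin{proof}
The prior probability that all $K-1$ splits lie within $1/(4L)$ of $1/2$ is $(2L)^{-(K-1)}\ge2^{-LK}\ge2^{-n}$. On that event, $Bg\ge(1-\frac1{2L})^L\ge\frac12$ throughout $[a,b]$. Hence, for all $\bu\in[a,b]^n$,
\[
\int\prod_{j=1}^ng(u_j)\,\Pi_L(dg)\ge(4B)^{-n}\ge(4M)^{-n}\prod_{j=1}^ng_0(u_j).
\]
Integrating against the Gaussian likelihood shows that the density of $\bY$ under $\PP$ is at most $(4M)^n$ times its density under $\PP_L$. The conditional law of $\bfbeta$ given $\bY$ is the same under both. Consequently,
\begin{equation}
\label{eq:domination}
\PP(E)\le(4M)^n\,\PP_L(E)\qquad\text{for every event $E$ determined by $(\bfbeta,\bY)$.}
\end{equation}

Let $H$ be the orthogonal projection onto the $n$-dimensional column space of $X$, and set $Q(\bu):=\|H(\bY-X\bu)\|_2^2/\sigma^2$. Then $Q(\bfbeta_0)\sim\chi_n^2$ under $\PP$, and $Q(\bfbeta)\sim\chi_n^2$ under $\PP_L$. As $\EE\exp(\chi_n^2/4)=2^{n/2}$, Markov's inequality shows that a $\chi^2_n$ variable exceeds $An/4$ with probability at most $2^{n/2}(12M)^{-n}\le(8M)^{-n}$. Together with \eqref{eq:domination}, this shows that each of $Q(\bfbeta_0)$ and $Q(\bfbeta)$ exceeds $An/4$ with $\PP$-probability at most $2^{-n}$. When neither does, $HX=X$ gives
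\[
\lambda\|\bfbeta-\bfbeta_0\|_2^2\le\|X(\bfbeta-\bfbeta_0)\|_2^2\le2\sigma^2\{Q(\bfbeta)+Q(\bfbeta_0)\}\le An\sigma^2 .\qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{cor:weak}}

Both entries of the minimum defining $L$ tend to infinity, so $L\to\infty$. Whichever entry is smaller, $2^{-\alpha L}=O(\zeta_n)$. The first term of \eqref{eq:eta} is $O(\zeta_n)$ by \eqref{eq:cast}. The second is $O(\zeta_n)$ because $2^L\le(\lambda/\sigma^2)^{1/(3\alpha+3)}$ and $\frac13-\frac1{3\alpha+3}=\frac{\alpha}{3\alpha+3}$. Since $\zeta_n\to0$, Theorem~\ref{thm:finite} applies for all large $m,n$ and gives the claim.
\qed

\end{document}
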